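# On an exact smoothing of a nonconvex MINLP formulation of the Euclidean Steiner tree problem in n-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Ambrosio, Fampa, Lee and Vigerske smooth a MINLP formulation of the Euclidean Steiner tree problem by underestimating each edge length below a threshold $\lambda$. With $p$ terminals, the optimal value can drop by order $p\lambda$. We show that every symmetric edge-by-edge underestimator with an $O(1/\lambda)$-Lipschitz gradient has a worst-case loss of this order, and we remove the loss by coupling the edges through a linear system. Let $\eta$ be the least distance between terminals, and assume $\lambda\le\eta/(5p^3)$. We construct an underestimator with the same optimal value and optimal solutions as the original objective. For each topology, its gradient is $O(1/\lambda)$-Lipschitz and all of its stationary points are optimal. A $C^3$ variant, with the same curvature bound and a free parameter $\varepsilon$, loses $O(p\varepsilon^2\lambda)$. For almost every set of terminals, it loses nothing once $\varepsilon$ is small enough.

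## 1 Introduction

An instance of the Euclidean Steiner tree problem consists of $p\ge3$ distinct *terminals* in $\mathbb R^n$, $n\ge2$. We seek a shortest tree connecting them, and we may add vertices, called *Steiner points*. A solution is a *Steiner minimal tree* (SMT).

We use the following standard facts [6,7]. An SMT lies in the convex hull of the terminals. Edges with a common endpoint meet at an angle of at least $120^\circ$, and each Steiner point has three coplanar edges at exactly $120^\circ$. If edges of length zero are allowed, every SMT can be represented on a *full topology*, a tree whose leaves are the terminals and whose $p-2$ other vertices have degree 3.

Maculan, Michelon and Xavier [9] optimize over full topologies with a nonconvex MINLP. Its objective is nondifferentiable at zero-length edges, which often occur in optimal solutions. D'Ambrosio, Fampa, Lee and Vigerske [1] replace the square root near zero by a cubic and obtain a smooth relaxation with a bounded gap. Lee and Skipper [8] and Xu, Lee and Skipper [15] extend that construction to all root functions and to other concave functions. For the square root, the function and the gap remain those of [1]. Samakhoana and Grimmer [12] determine the smoothings of a single norm that have least uniform error for a given curvature. All of these works treat one term at a time.

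Exact smooth reformulations are known in other settings. Fletcher [4] inserts a least-squares multiplier estimate into an augmented Lagrangian, and Di Pillo and Grippo [3] treat inequality constraints in this way. The forward-backward envelope [10,14] is an exact differentiable underestimator for the sum of a smooth function and a function with an easy proximal map. The length of a tree has no evident splitting of that kind, because all of its terms are nonsmooth and they are coupled. Poon and Peyré [11] obtain exact smooth reformulations of sums of norms by passing to different variables.

We keep the variables of [1] and eliminate its gap. Our construction combines Fletcher's idea with the shifted Moreau envelope used in [2,10,14], and our stationarity argument follows the usual pattern for such penalty functions. The new ingredients are a multiplier estimate that is controlled at every placement of the Steiner points, an edge function that is exact both at length zero and beyond $\lambda$, and lower bounds showing what other smoothings must lose. Proofs are in the Appendix.

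## 2 The formulation

Let $P=\{1,\dots,p\}$ index the terminals $a^i$, and let $S=\{p+1,\dots,2p-2\}$ index the Steiner points $x^i$. Put $x^i:=a^i$ for $i\in P$. The candidate edges are the pairs $e=[i,j]$ with $i<j$ and $j\in S$. Write $d_e:=x^i-x^j$. Let $Y$ be the set of vectors $y$ with entries in $[0,1]$ that satisfy

$$\sum_{j\in S}y_{ij}=1\quad(i\in P),\qquad \sum_{e\ni k}y_e=3\quad(k\in S),\qquad \sum_{i\in S,\ i<k}y_{ik}=1\quad(k\in S,\ k>p+1).\tag{1}$$

The integer points of $Y$ encode the full topologies, and we call them *topologies*. Each has $m:=2p-3$ edges, and a path between two of its terminals has at most $p-1$ edges. The formulation of [9] is

$$\text{(MMX)}\qquad \min\Big\{F(x,y):=\sum_e y_e\|d_e\|\ :\ x\in\mathbb R^{n(p-2)},\ y\text{ a topology}\Big\}.$$

Its optimal value OPT is the length of an SMT. Let $\eta$ be the least distance between two terminals.

## 3 Removing the smoothing error

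### 3.1 Edge-by-edge smoothing

In [1], each $\|d_e\|$ is replaced by $c(\|d_e\|^2)$, where $c(w)=\sqrt w$ for $w\ge\lambda^2$ and

$$c(w)=\frac{15}{8\lambda}w-\frac{5}{4\lambda^3}w^2+\frac{3}{8\lambda^5}w^3\qquad(0\le w\le\lambda^2).$$

By [1, Thm. 1], $c$ is a $C^2$, increasing, strictly concave underestimator of the square root. It is exact at $0$, and its largest error is $\gamma\lambda$ with $\gamma\approx0.1411$. Hence the optimal value drops by at most $\gamma\lambda(2p-3)$ [1, Cor. 2]. The gradient of $d\mapsto c(\|d\|^2)$ has Lipschitz constant $15/(4\lambda)$.

The loss has a mechanical explanation. In an optimal tree, a zero-length edge usually resists a force exerted by its neighbors. The smoothed edge has zero gradient at $d=0$, so it yields to this force. We therefore estimate the force and build it into the smoothing.

### 3.2 Estimating the forces

Fix parameters

$$0<\lambda\le\frac{\eta}{5p^3},\qquad 0\le\varepsilon\le\frac12,\qquad \mu:=\frac{\lambda}{30}.\tag{2}$$

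Let $\chi(t)=1$ for $t\le\lambda/2$ and $\chi(t)=0$ for $t\ge\lambda$. In between, let $\chi(t)=1-35s^4+84s^5-70s^6+20s^7$ with $s=2t/\lambda-1$. Then $\chi$ is $C^3$ and $0\le-\chi'\le35/(8\lambda)$. Define

$$r_e:=\big(1-\chi(\|d_e\|/2)\big)\|d_e\|,\qquad b_e:=\big(1-\chi(\|d_e\|/2)\big)d_e.$$

Both vanish when $\|d_e\|\le\lambda$. They equal $\|d_e\|$ and $d_e$ when $\|d_e\|\ge2\lambda$.

For $y\in Y$, a *flow* is a family of vectors $u_e\in\mathbb R^n$ with

$$\sum_{e=[k,j]}y_eu_e=\sum_{e=[i,k]}y_eu_e\qquad(k\in S).$$

Equivalently, $\sum_e y_eu_e\cdot d_e$ does not depend on the Steiner points. Our force estimate is the flow $u(x,y)$ that minimizes

$$\sum_e\Big(\tfrac12\big(r_e+\lambda(1-y_e)\big)\|u_e\|^2-y_e\,b_e\cdot u_e\Big).\tag{3}$$

It is found by solving one nonsingular linear system (Lem. 6). For a topology, it vanishes off the tree, and on the tree it is the flow closest to the directions $d_e/\|d_e\|$ in least squares with weights $r_e$. When all edges have length at least $2\lambda$, the system is the one solved in a step of Smith's iteration [13].

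### 3.3 Exact smooth under-estimation

Let $\beta(s):=\frac12s^2(1-s)^4(1+4s)$ on $[0,1]$, and $\beta:=0$ elsewhere. Define

$$\varphi_0(d):=\begin{cases}\dfrac\mu2+\dfrac{\|d\|^2}{2\mu},&\|d\|\le\mu,\\[4pt] \|d\|,&\|d\|\ge\mu,\end{cases}\qquad \varphi_\varepsilon(d):=\varphi_0(d)-\mu\varepsilon^2\beta\Big(\frac{1-\|d\|/\mu}{\varepsilon}\Big)\quad(\varepsilon>0).$$

Here $\varphi_0$ is the linear extrapolation of [5], and $\varphi_\varepsilon$ rounds off the jump in its second derivative. Our edge function and objective are

$$\psi_\varepsilon(d,u):=\big(1-\chi(\|d\|)\big)\|d\|+\chi(\|d\|)\big[\varphi_\varepsilon(d+\mu u)-\varphi_\varepsilon(\mu u)\big],$$

$$f_\varepsilon(x,y):=\sum_e y_e\,\psi_\varepsilon\big(d_e,u_e(x,y)\big).$$

Call a topology $y$ *regular* if, at every minimizer $x$ of $F(\cdot,y)$, each zero-length edge of the tree has $\|u_e(x,y)\|<1$. This is a strict complementarity condition. Throughout, $C$ denotes absolute constants, independent of $n$, $p$ and the terminals.

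**Thm. 1.** *Assume (2).*

1. *$\psi_\varepsilon(d,u)=\|d\|$ whenever $d=0$ or $\|d\|\ge\lambda$.*
2. *$0\le\|d\|-\psi_\varepsilon(d,u)\le2\lambda$ for all $d,u$. In particular, $f_\varepsilon\le F$ for all $x$ and all $y\in Y$.*
3. *$f_\varepsilon$ is $C^1$ in $(x,y)$, and it is $C^3$ if $\varepsilon>0$. For every topology $y$, the gradient of $f_\varepsilon(\cdot,y)$ is $(C/\lambda)$-Lipschitz. If $\varepsilon>0$, its third derivative has norm at most $C/(\varepsilon\lambda^2)$, even when the terminals are counted among the variables.*
4. *For every topology $y$, the stationary points of $f_0(\cdot,y)$ are exactly the minimizers of $F(\cdot,y)$, and $\min_xf_0(x,y)=\min_xF(x,y)$.*
5. *For every topology $y$,*
$$0\le\min_xF(x,y)-\min_xf_\varepsilon(x,y)\le\frac{(2p-3)\,\varepsilon^2\lambda}{540}.$$
6. *If $y$ is regular, then part 4 also holds for $f_\varepsilon(\cdot,y)$, for all sufficiently small $\varepsilon>0$.*

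Let $\mathrm{MMX}(\lambda,\varepsilon)$ be MMX with objective $f_\varepsilon$.

**Cor. 2.** *Assume (2). The optimal value of $\mathrm{MMX}(\lambda,\varepsilon)$ lies between $\mathrm{OPT}-(2p-3)\varepsilon^2\lambda/540$ and $\mathrm{OPT}$. The two problems have the same optimal value and the same optimal solutions in each of the following cases:*

- *$\varepsilon=0$;*
- *no SMT has two edges meeting at a terminal at exactly $120^\circ$, and $\varepsilon>0$ is sufficiently small (depending on the instance and on $\lambda$).*

*The angle condition holds for Lebesgue-almost every choice of terminals.*

Thus, for almost every instance, we keep the differentiability of [1], its underestimation property and its exactness at lengths $0$ and beyond $\lambda$, with no gap at all. No better choice of a univariate function can achieve this.

**Prop. 3.** *Let $a^i=\frac1{\sqrt5}\big(2i,\frac{(-1)^i}2,0,\dots,0\big)$ for $i\in P$, so that $\eta=1$. Let $\Phi:\mathbb R^n\to\mathbb R$ be even, with $\Phi\le\|\cdot\|$ and an $L$-Lipschitz gradient. Replacing the norms in MMX by $\Phi$ lowers the optimal value by at least*

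$$\frac{2(p-2)}{5(L+4)}.$$

For $c$ with $\lambda\le1/16$, this loss is at least $(p-2)\lambda/10$. In general, an edge-by-edge smoothing needs $L=\Omega(p/\Delta)$ to reach a small gap $\Delta$ on these instances. Thm. 1 reaches gap zero with $L=O(p^3/\eta)$ on every instance.

The concavity and monotonicity statements of [1, Thm. 1] have no literal counterpart here, since our terms are not functions of length alone. In [1], monotonicity makes each term quasiconvex. Parts 4 and 6 of Thm. 1 instead control the whole sum, and the corresponding statement fails for $c$.

**Prop. 4.** *There is a three-terminal instance on which, for all small $\lambda$, the objective smoothed with $c$ has a local minimizer whose true length exceeds OPT by at least a fixed positive amount.*

Finally, the exceptional instances in Cor. 2 cannot be avoided by a smoothing that, like ours and that of [1], is twice differentiable in the terminals.

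**Prop. 5.** *In the plane, let $a^1=(-\frac{\sqrt3}2,\frac12)$, $a^2=(\frac{\sqrt3}2,\frac12)$ and $a^3=(0,-s)$, with $-\frac12\le s\le1$. Write $F(x,s)$ and $\mathrm{OPT}(s)$ for the objective and its minimum. Suppose that*

$$\mathrm{OPT}(s)-\Delta\le f(x,s)\le F(x,s)\quad\text{for all }x,s.$$

*If $\Delta=0$, then $f(0,\cdot)$ is not twice differentiable at $0$. If $f(0,\cdot)$ has a third derivative bounded by $M\ge1$, then $\Delta\ge1/(64M^2)$.*

We add two remarks on the use of $f_\varepsilon$.

**Choosing $\varepsilon$.** Decreasing $\varepsilon$ does not change the curvature bound, but it raises the Lipschitz constant $M$ of the Hessian. For fixed $\lambda$, parts 3 and 5 of Thm. 1 give a gap of $O(M^{-2})$. By Prop. 5, this exponent is best possible when $M$ also controls the dependence on the terminals. With $c$, we have $M=\Theta(\lambda^{-2})$ and a worst-case gap of order $M^{-1/2}$.

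**Costs.** Each evaluation of $f_\varepsilon$ requires a linear solve, and the concave-function feature of SCIP described in [1] does not apply to it directly. Our constants for the curvature and the pointwise error are larger than those of $c$. At fractional $y$ we assert smoothness and underestimation, but not exactness.

## 4 Conclusions

The gap in the relaxation of [1] comes from smoothing the edges separately. When $\lambda\le\eta/(5p^3)$, a least-squares estimate of the forces removes it while keeping curvature $O(1/\lambda)$. We have not run computational experiments, and we do not know whether the factor $p^3$ can be reduced.

## References

1. C. D'Ambrosio, M. Fampa, J. Lee, and S. Vigerske. On a nonconvex MINLP formulation of the Euclidean Steiner tree problem in n-space. In *Experimental Algorithms*, LNCS 9125, pages 122–133, 2015. Proofs in *Optim. Lett.*, 14(2):409–415, 2020.
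2. N. K. Dhingra, S. Z. Khong, and M. R. Jovanović. The proximal augmented Lagrangian method for nonsmooth composite optimization. *IEEE Trans. Automat. Control*, 64, 2019.
3. G. Di Pillo and L. Grippo. A continuously differentiable exact penalty function for nonlinear programming problems with inequality constraints. *SIAM J. Control Optim.*, 23, 1985.
4. R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*. North-Holland, 1970.
5. I. Gentilini, F. Margot, and K. Shimada. The travelling salesman problem with neighbourhoods: MINLP solution. *Optim. Methods Softw.*, 28(2):364–378, 2013.
6. E. Gilbert and H. Pollak. Steiner minimal trees. *SIAM J. Appl. Math.*, 16, 1968.
7. F. Hwang, D. Richards, and P. Winter. *The Steiner Tree Problem*. Elsevier, 1992.
8. J. Lee and D. Skipper. Virtuous smoothing for global optimization. *J. Global Optim.*, 69, 2017.
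9. N. Maculan, P. Michelon, and A. Xavier. The Euclidean Steiner tree problem in $\mathbb R^n$: A mathematical programming formulation. *Ann. Oper. Res.*, 96:209–220, 2000.
10. P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. In *IEEE Conference on Decision and Control*, 2013.
11. C. Poon and G. Peyré. Smooth over-parameterized solvers for non-smooth structured optimization. arXiv:2205.01385.
12. T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681.
13. W. D. Smith. How to find Steiner minimal trees in Euclidean d-space. *Algorithmica*, 7:137–177, 1992.
14. L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, 67, 2017.
15. L. Xu, J. Lee, and D. Skipper. More virtuous smoothing. *SIAM J. Optim.*, 29, 2019.

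## Appendix: Proofs

We begin with three lemmas, all under assumption (2).

**Lem. 6.** *For all $x$ and $y\in Y$, the Lagrange system of (3) is nonsingular. Hence $u$ is a $C^3$ function of $x$, $y$ and the terminals.*

*Proof.* It suffices to show that the constraints are independent and that the quadratic part of (3) is positive definite on flows.

A dependence among the constraints is a function on $S$ which, extended by zero on $P$, takes equal values at the ends of every edge with $y_e>0$. By (1), these edges form a connected spanning graph, so the function vanishes.

A flow on which the quadratic part vanishes is supported on edges with $y_e=1$ and $\|d_e\|\le\lambda$. By (1), these edges form a forest. No Steiner point can be a leaf of the support. A nonempty support would therefore contain a path between two terminals of length at most $(p-1)\lambda<\eta$, which is impossible. □

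Next we record the properties of $\varphi=\varphi_\varepsilon$. On $[0,1]$,

$$\beta''(s)=1-60s^2+200s^3-225s^4+84s^5,\qquad \beta'''(s)=60s(s-1)(7s^2-8s+2).$$

At $s=0$, $(4-\sqrt2)/7$, $(4+\sqrt2)/7$ and $1$, the values of $\beta''$ are $1$, about $-0.72$, about $0.38$, and $0$. So $|\beta''|\le1$ and $|\beta'|\le1$. Also $0\le\beta\le\frac52\max s^2(1-s)^4<\frac1{18}$.

For $\varepsilon>0$ and $(1-\varepsilon)\mu\le t\le\mu$, put $s=(1-t/\mu)/\varepsilon$. The first three radial derivatives of $\varphi$ at radius $t$ are

$$\frac t\mu+\varepsilon\beta'(s),\qquad\frac{1-\beta''(s)}\mu,\qquad\frac{\beta'''(s)}{\varepsilon\mu^2}.$$

At both ends of this interval they match the derivatives of the adjoining pieces. Thus $\varphi$ is $C^3$ for $\varepsilon>0$, with $\|D^3\varphi\|\le C/(\varepsilon\mu^2)$. For all $\varepsilon\ge0$, $\varphi$ is convex, $\|\nabla\varphi\|\le1$, and $\nabla\varphi$ is $(2/\mu)$-Lipschitz. Moreover,

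$$0\le\varphi_0-\varphi_\varepsilon\le\varepsilon^2\mu/18,\qquad\|\nabla\varphi_\varepsilon-\nabla\varphi_0\|\le\varepsilon.\tag{4}$$

Unless $(1-\varepsilon)\mu<\|d\|<\mu$, we have $\nabla\varphi(d)=\Pi(d/\mu)$, where $\Pi$ is the projection onto the unit ball.

Write $\psi=\psi_\varepsilon$. Since $\varphi$ is 1-Lipschitz,

$$\psi=\|d\|-\chi(\|d\|)R,\qquad R(d,u):=\|d\|-\varphi(d+\mu u)+\varphi(\mu u)\in[0,2\|d\|].\tag{5}$$

Call $(d,u)$ *critical* if $\|d\|\le\lambda/2$ and $(1-\varepsilon)\mu<\|d+\mu u\|<\mu$. No pair is critical when $\varepsilon=0$.

**Lem. 7.** *Let $g=\nabla_d\psi(d,u)$ and $v=\nabla_u\psi(d,u)$, where $(d,u)$ is not critical. Then $\|v\|\le5\mu\|g-u\|$. If $g=u$, then $\|u\|\le1$ and $u\cdot d=\|d\|=\psi(d,u)$.*

*Proof.* We have $v=\chi(\|d\|)\,\mu\big(\nabla\varphi(d+\mu u)-\nabla\varphi(\mu u)\big)$. For $d\ne0$, put $U=d/\|d\|$ and note that $R(d,U)=0$. If $\|d\|\ge\lambda$, then $v=0$ and $g=U$, and both claims follow.

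Suppose $\|d\|\le\lambda/2$. Then $g=\nabla\varphi(d+\mu u)=\Pi(u+d/\mu)$. Either $\|g\|=1$ or $\|g\|\le1-\varepsilon$, so $g=\nabla\varphi(\mu g)$. Hence

$$\|v\|=\mu\|\nabla\varphi(\mu g)-\nabla\varphi(\mu u)\|\le2\mu\|g-u\|.$$

If $g=u$, then $u=\Pi(u+d/\mu)$. So either $d=0$ and $\|u\|\le1$, or $u=U$. In both cases $R=0$.

Suppose finally that $\lambda/2<\|d\|<\lambda$, and let $\theta=\|u-U\|$. Since $R$ is $2\mu$-Lipschitz in $u$, we have $R\le2\mu\theta$. We also have

$$\|\nabla\varphi(d+\mu u)-U\|\le2\mu\theta/\|d\|\le2\theta/15.$$

The first inequality is trivial if $\mu\theta\ge\|d\|$. Otherwise $\|d+\mu u\|>\mu$, and it follows from $\big\|\frac{\xi}{\|\xi\|}-\frac{\xi_0}{\|\xi_0\|}\big\|\le\frac{2\|\xi-\xi_0\|}{\|\xi_0\|}$ with $\xi=d+\mu u$ and $\xi_0=d+\mu U$.

By (5), $g-U=\chi\,(\nabla\varphi(d+\mu u)-U)-\chi'RU$. Therefore

$$\|g-U\|\le\Big(\frac2{15}+\frac7{24}\Big)\theta\le\frac\theta2,$$

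and so $\|g-u\|\ge\theta/2$. Since $U=\nabla\varphi(\mu U)$, we get

$$\|v\|\le\mu\Big(\frac2{15}+2\Big)\theta\le5\mu\|g-u\|.$$

If $g=u$, then $\theta=0$ and $R=0$. □

Now fix a topology, and consider only its $m$ edges. For families $z=(z_e)$, use the inner product $\langle z,z'\rangle=\sum z_e\cdot z'_e$ and its norm $\|z\|$. Also put

$$\|z\|_1=\sum\|z_e\|,\qquad\langle z,z'\rangle_r=\sum r_e\,z_e\cdot z'_e,\qquad\|z\|_r^2=\langle z,z\rangle_r.$$

Let $\kappa:=4p^2/\eta$. By (2),

$$\lambda p\kappa\le4/5.\tag{6}$$

**Lem. 8.** *The following hold at every $x$.*

*(a) Every flow $z$ satisfies $\|z_e\|^2\le(2p/\eta)\|z\|_r^2$ for all $e$. Hence $\|z\|\le\sqrt\kappa\,\|z\|_r$.*

*(b) For any family $v$, let $Gv$ be the flow with $\langle Gv,z\rangle_r=\langle v,z\rangle$ for all flows $z$. Then $G$ is symmetric, $u=Gb$, and*

$$\|Gv\|_r\le\sqrt\kappa\,\|v\|,\qquad\|Gv\|\le\kappa\|v\|,\qquad\|Gv\|_1\le\kappa\|v\|_1.$$

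*(c) $\|u_e\|\le p-1$ for all $e$.*

*Proof.* (a) Give each edge the length $r_e\ge\|d_e\|-2\lambda$. Every path between two terminals then has length at least

$$\eta-2\lambda(p-1)\ge\eta':=\eta(p-1)/p.$$

Let $o$ be the midpoint of $e$. On at least one side of $o$, all terminals are at distance at least $\eta'/2$ from $o$.

For all but finitely many $t\in(0,\eta'/2)$, the points at distance $t$ on that side lie inside at most $p-1$ edges, and these edges separate $o$ from the terminals on that side. Their flows, oriented away from $o$, sum to $\pm z_e$. Their squared norms therefore sum to at least $\|z_e\|^2/(p-1)$. Integration over $t$ gives $\|z\|_r^2\ge\eta\|z_e\|^2/(2p)$. Summing over the $m\le2p$ edges gives the second claim.

(b) By (a), $G$ is well defined. It is symmetric because $\langle v,Gv'\rangle=\langle Gv,Gv'\rangle_r$. The equation $u=Gb$ is the optimality condition for (3).

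The first two bounds follow from $\|Gv\|_r^2=\langle v,Gv\rangle$ and (a). If $v$ is supported on one edge, the same identity and the first bound in (a) give $\|(Gv)_e\|\le(2p/\eta)\|v\|_1$ for each $e$. Summation and linearity give the third bound.

(c) The problem separates over the coordinates of any orthonormal basis. So it suffices to bound a scalar flow $\bar u$ minimizing $\sum r_e(\bar u_e-\tau_e)^2$, where $|\tau_e|\le1$.

If an edge carries more than $k$ units into a subtree with $k\ge2$ terminals, then one of the next two edges carries more units than there are terminals beyond it. Suppose $|\bar u_e|>p-1$. Applying this observation repeatedly, both downstream and upstream, gives a path between two terminals on which every edge carries more than one unit in the same direction. Some edge of the path has positive weight. Slightly reducing the flow along the path then decreases the objective, a contradiction. □

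**Proof of Thm. 1:**

Parts 1 and 2 follow from (5). The differentiability claims in part 3 follow from Lem. 6 and the properties of $\varphi$.

*The bounds in part 3.* Let $\varepsilon>0$. Move the vertices, terminals included, along a line with unit speed, and use primes for derivatives. Put $\delta=d'$. Since all degrees are at most 3, $\|\delta\|^2\le6$. For $k=1,2,3$,

$$|r_e^{(k)}|+\|b_e^{(k)}\|\le C\lambda^{1-k}\|\delta_e\|^k.$$

The space of flows does not depend on the positions. Differentiating $\langle u,z\rangle_r=\langle b,z\rangle$ therefore gives

$$u^{(k)}=G\Big(b^{(k)}-\sum_{i=1}^k\binom ki r^{(i)}u^{(k-i)}\Big),\tag{7}$$

where products are taken edge by edge. Lem. 8 and (6) give, in turn,

$$\|u'\|\le C\kappa p\le C/\lambda,$$

$$\|u''\|_1\le C\kappa\big(p/\lambda+\|u'\|\big)\le C/\lambda^2,$$

$$\|u'''\|_1\le C\kappa\big(p/\lambda^2+\|u'\|/\lambda+\|u''\|_1\big)\le C/\lambda^3.$$

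Thus $\xi_e=(d_e,\mu u_e)$ satisfies $\|\xi'\|\le C$, $\|\xi''\|_1\le C/\lambda$ and $\|\xi'''\|_1\le C/\lambda^2$.

Regard $\psi$ as a function of $(d,\mu u)$. The bracket in its definition is at most $\lambda$ in absolute value on the support of $\chi$. By the product rule, the first three derivatives of $\psi$ are bounded by $C$, $C/\lambda$ and $C/(\varepsilon\lambda^2)$. The chain rule now gives $|f_\varepsilon''|\le C/\lambda$ and $|f_\varepsilon'''|\le C/(\varepsilon\lambda^2)$. By polarization, these directional bounds give the stated norm bounds.

By (4), $\nabla f_\varepsilon\to\nabla f_0$ locally uniformly in $x$ as $\varepsilon\to0$. So the Lipschitz bound also holds for $\varepsilon=0$.

*Stationary points.* Fix $y$, and let $x$ be stationary for $f_\varepsilon(\cdot,y)$. Let $g_e$ and $v_e$ be the partial gradients of $\psi$ at $(d_e,u_e)$. Regarding $b_e$ and $r_e$ as functions of $d_e$, define the block-diagonal map $J$ by

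$$J_e\delta_e:=Db_e\,\delta_e-(\nabla r_e\cdot\delta_e)u_e.$$

Both $\|Db_e\|$ and $\|\nabla r_e\|$ are at most $1+35/8<6$. By Lem. 8(c), $\|J_e\|\le6p$. Also, $J_e=0$ when $\|d_e\|\le\lambda$.

By (7), $u'=GJ\delta$. Put $z:=Gv$. The derivative of $f_\varepsilon$ is then

$$\langle g,\delta\rangle+\langle v,GJ\delta\rangle=\langle g+J^{\mathsf T}z,\delta\rangle.$$

It vanishes for every motion of the Steiner points. This says precisely that

$$q:=g+J^{\mathsf T}z\quad\text{is a flow.}\tag{8}$$

*Claim. If no pair $(d_e,u_e)$ is critical, then $\|u_e\|\le1$ and $u_e\cdot d_e=\|d_e\|$ for all $e$, the point $x$ minimizes $F(\cdot,y)$, and $f_\varepsilon(x,y)=F(x,y)$.*

Let $\rho:=q-u$, which is a flow. If $r_e>0$, then $\|d_e\|>\lambda$ and $g_e=d_e/\|d_e\|$. So $b_e=r_eg_e$ on every edge, and hence $\langle u,\rho\rangle_r=\langle b,\rho\rangle=\langle g,\rho\rangle_r$. It follows that

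$$\|\rho\|_r^2=\langle J^{\mathsf T}z,\rho\rangle_r\le6p\,\|z\|_r\|\rho\|_r.$$

By Lem. 8,

$$\|\rho\|\le\sqrt\kappa\,\|\rho\|_r\le6p\sqrt\kappa\,\|z\|_r\le6p\kappa\|v\|.$$

If $v_e\ne0$, then $\|d_e\|<\lambda$, so $J_e=0$ and $\rho_e=g_e-u_e$. Lem. 7 therefore gives $\|v\|\le5\mu\|\rho\|$. By (6),

$$\|\rho\|\le30\mu p\kappa\|\rho\|\le\tfrac45\|\rho\|.$$

Thus $\rho=0$, and so $v=0$, $z=0$ and $g=u$.

By Lem. 7, $\|u_e\|\le1$ and $u_e\cdot d_e=\|d_e\|=\psi(d_e,u_e)$ on every edge. For any other placement $\tilde x$, with edge vectors $\tilde d$,

$$F(\tilde x,y)\ge\langle u,\tilde d\rangle=\langle u,d\rangle=F(x,y).\tag{9}$$

This proves the claim.

*Part 4.* Suppose that no stationary point of $f_\varepsilon(\cdot,y)$ has a critical pair, as is the case for $\varepsilon=0$. By the claim, every stationary point minimizes $F(\cdot,y)$.

By part 2, $f_\varepsilon(\cdot,y)$ is coercive, so it has a minimizer. That minimizer is stationary, and the claim shows that the two minimum values agree. Since $f_\varepsilon\le F$, every minimizer of $F(\cdot,y)$ also minimizes $f_\varepsilon(\cdot,y)$ and is therefore stationary.

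*Part 5.* By (4), $|\psi_\varepsilon-\psi_0|\le\varepsilon^2\mu/18=\varepsilon^2\lambda/540$. The flow $u$ does not depend on $\varepsilon$. Sum over the $m$ edges, and use parts 2 and 4.

*Part 6.* We first show that the stationary points lie in a bounded set independent of $\varepsilon$. Write $O(1)$ for quantities bounded independently of $x$ and $\varepsilon$.

The quantities $g,v,u,J,G$ are all $O(1)$, and so are $z$ and $q$. By (8), $\langle q,d\rangle$ can be evaluated at one fixed placement of the Steiner points, so it is $O(1)$. On edges with $\|d_e\|\ge2\lambda$, we have $g_e\cdot d_e=\|d_e\|$ and $J_ed_e=b_e-r_eu_e$. Also $\langle z,b-ru\rangle=0$, because $z$ is a flow. Therefore

$$\langle q,d\rangle=\langle g,d\rangle+\langle z,Jd\rangle=F(x,y)+O(1).$$

So $F(x,y)=O(1)$, which gives the boundedness.

If part 6 fails, the proof of part 4 shows that there are $\varepsilon_k\to0$ and stationary points $x_k$ of $f_{\varepsilon_k}(\cdot,y)$, each with a critical pair. Pass to a subsequence on which the critical edge $e$ is fixed and $x_k\to x$. Then $x$ is stationary for $f_0(\cdot,y)$, and $\|d_e+\mu u_e\|=\mu$ at $x$.

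By the claim, $x$ minimizes $F(\cdot,y)$. If $d_e\ne0$, the claim also gives $\|d_e+\mu u_e\|=\|d_e\|+\mu>\mu$. Hence $d_e=0$ and $\|u_e\|=1$, contradicting regularity. □

**Proof of Cor. 2:**

The bound and the case $\varepsilon=0$ follow from parts 5 and 4 of Thm. 1.

Assume the angle condition. We show that every optimal topology is regular. Take an optimal $(x,y)$ and contract its zero-length edges. The result is an SMT, so its degrees are at most 3.

A contracted component with $k$ Steiner points and no terminal has degree $k+2$. So $k=1$, and the component contains no edge. A component with a terminal and $k\ge1$ Steiner points has degree $k+1$. If $k=2$, three edges meet at the terminal at exactly $120^\circ$, which is excluded. So $k=1$. By part 4 and the claim above, the flow on the zero-length edge is then, up to sign, the sum of two unit vectors at an angle exceeding $120^\circ$. Its norm is less than 1, as required.

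Now apply part 6 to the optimal topologies. By part 5, the finitely many other topologies remain nonoptimal for small $\varepsilon$.

It remains to prove that the angle condition is generic. For a given set of terminals, only finitely many directions occur for the edge at a given leaf of an SMT. This is clear for two terminals. Otherwise, represent the SMT on a full topology, leaving that edge unchanged. Equality in (9) forces this edge to have the same direction in all minimizers for that topology in which its length is positive.

Suppose that two edges of an SMT meet at $a^i$ at $120^\circ$. The branches starting with these edges are SMTs for $P_1\cup\{i\}$ and $P_2\cup\{i\}$, where $P_1,P_2$ are disjoint nonempty subsets of $P\setminus\{i\}$. Each has $a^i$ as a leaf.

Fix $i,P_1,P_2$, and consider the configurations for which the two finite sets of possible directions contain a pair at $120^\circ$. They form a semialgebraic, hence measurable, set. Rotate the terminals in $P_2$ about $a^i$ by a uniformly random rotation. This rotates the second set of directions and fixes the first, so the new configuration belongs to the set with probability zero. Each such rotation preserves Lebesgue measure on configurations. By Fubini's theorem, the set is null. There are finitely many choices of $i,P_1,P_2$. □

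**Proof of Prop. 3:**

We first show that $\mathrm{OPT}=p-1$, using the wedge argument of [6]. An SMT lies in the plane of the terminals. Let $D=\{\xi:|\xi_1|\le\sqrt3\,\xi_2\}$, a closed cone of angle $120^\circ$. Every Steiner point has an edge pointing into $D$ and an edge pointing into $-D$.

If a Steiner point exists, following such edges in both directions leads to two terminals whose difference lies in $D\setminus\{0\}$. This is impossible, because every difference $\xi$ of terminals has $|\xi_1|\ge2|\xi_2|$. So an SMT has no Steiner points, and the path $a^1,\dots,a^p$ is optimal.

Now use the topology with a path from $a^1$ to $a^p$ through all Steiner points, attached in order to $a^2,\dots,a^{p-1}$. Place each Steiner point at its terminal, and then move it by $t$ in the direction of the first coordinate axis, that is, perpendicularly toward that axis. A path edge with $k\in\{1,2\}$ moved ends has length

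$$\sqrt{1-2kt/\sqrt5+k^2t^2}\le1-kt/\sqrt5+kt^2.$$

These values of $k$ sum to $2(p-2)$. Since $\Phi(0)\le0$ and $\nabla\Phi(0)=0$, each of the other $p-2$ edges costs at most $Lt^2/2$. The smoothed objective is therefore at most

$$p-1-(p-2)\Big(\frac{2t}{\sqrt5}-\frac{(L+4)t^2}2\Big).$$

Take $t=2/(\sqrt5(L+4))$. □

**Proof of Prop. 4:**

Let $a^3=0$, and let $a^1,a^2$ be unit vectors with $\|a^1+a^2\|=6/5$. Since $6/5>1$, the origin does not minimize the true length.

Let $c_1$ be $c$ with $\lambda=1$. Uniformly for $\|\xi\|\le1$, the smoothed objective at $x=\lambda\xi$ is

$$2+\lambda\big[c_1(\|\xi\|^2)-(a^1+a^2)\cdot\xi\big]+O(\lambda^2).$$

The function $t\mapsto c_1(t^2)$ is strictly convex on $[0,1/\sqrt3]$, where its slope rises from $0$ to $7/(3\sqrt3)>6/5$. So the bracket has a unique minimizer over the ball $\|\xi\|\le1/\sqrt3$, and that minimizer is interior.

For small $\lambda$, the smoothed objective therefore has a local minimizer within distance $\lambda$ of the origin. Its true length tends to $2>\mathrm{OPT}$ as $\lambda\to0$. □

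**Proof of Prop. 5:**

For $s\ge0$, the origin is optimal and $\mathrm{OPT}(s)=F(0,s)=2+s$. For $s=-t$ with $0\le t\le\frac12$, the angle at $a^3$ is at least $120^\circ$, so

$$\mathrm{OPT}(-t)=2\sqrt{1-t+t^2}\ge2-t+\tfrac34t^2.$$

Using the lower bound on $f$ at $s=\pm t$ and the upper bound at $s=0$ and $s=2t$, we obtain

$$f(0,-t)-3f(0,0)+3f(0,t)-f(0,2t)\ge\tfrac34t^2-4\Delta.$$

If $f(0,\cdot)$ is twice differentiable at $0$, the left side is $o(t^2)$, which forces $\Delta>0$. If its third derivative is bounded by $M$, the left side is at most $Mt^3$. Taking $t=1/(2M)$ gives $\Delta\ge1/(64M^2)$. □
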